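\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\title{Sharp Revenue Gaps between Shill-Proof and Non-Shill-Proof Equilibria in Public Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Marsh exhibited a public auction with a shill-proof and a non-shill-proof equilibrium whose revenues differ by about $3.3\%$. We determine how large the difference can be. Let each bidder position be real with probability $p$ and act at most once. Let both equilibria meet Marsh's conditions, which include strict incentives for real bidders and ties resolved against shilling. With three positions, the ratio of non-shill-proof to shill-proof revenue has supremum exactly $(1-p)^{-2}$ and infimum zero. With four positions it is unbounded. If positions may act repeatedly, coexistence occurs even when the shill-proof equilibrium is efficient and arbitrarily close to optimal. With $N\ge2$ positions, revenue in the other equilibrium can then fall to a fraction $(1-(1-p)^N)/(Np)$ of the optimum. For regular values this fraction is tight in the limit, provided that the shill-proof equilibrium meets Marsh's conditions and implements the optimal allocation in interval strategies, and that real bidders avoid dominated plans.
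\end{abstract}

\section*{Overview}
Weak shill-proofness, as defined by Komo, Kominers, and Roughgarden (KKR), is a property of one equilibrium of an auction \cite{KKR}. Marsh showed that it need not extend to the other equilibria \cite{Marsh}. His auction has three positions, each real with probability $p=1/2$. Its non-shill-proof equilibrium earns about $1.033$ times as much as its shill-proof equilibrium, and neither is efficient or optimal. This leaves open how much revenue can depend on which equilibrium is played, and whether optimal auctions are affected at all. This note answers both questions.

Call an equilibrium \emph{admissible} if it has the properties that Marsh verifies. Real bidders have strict incentives, indifferent shills act as bidders with value zero, and KKR's individual rationality, monotonicity, and pruning conditions hold. Section~\ref{sec:auctions} gives the definitions. All auctions are deterministic and public, with positive winning prices. We write $R_e$ for the expected revenue of equilibrium $E_e$.

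\begin{proposition}\label{prop:once}
Fix $p\in(0,1)$. Consider all finite value distributions and all auctions in which each position acts at most once, with admissible equilibria $E_0$ and $E_1$ of which only $E_0$ is weakly shill-proof. With three positions,
\[
 \inf\frac{R_1}{R_0}=0,\qquad \sup\frac{R_1}{R_0}=\frac1{(1-p)^2},
\]
and the supremum is not attained. With four positions the supremum is infinite. All three limits are approached with strictly regular distributions on five values.
\end{proposition}

At $p=1/2$, Marsh's ratio can therefore be raised arbitrarily close to $4$, and no further without a fourth position.

The second result allows repeated moves. Let $\OPT$ be the optimal expected revenue from real bidders. Call an equilibrium \emph{standard} if it is admissible and weakly shill-proof, implements the optimal allocation with a fixed priority order for ties, and uses interval strategies. The last requirement says that the values of a bidder that are consistent with any history are consecutive. Call an equilibrium \emph{undominated} if no real bidder uses a weakly dominated continuation plan at any node.

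\begin{proposition}\label{prop:opt}
Fix $N\ge2$ positions and $p\in(0,1)$, and put $\gamma=\bigl(1-(1-p)^N\bigr)/(Np)$.
\begin{enumerate}
\item[(a)] For each $\eta>0$, some auction with a strictly regular distribution has an efficient standard equilibrium $E_0$ and an undominated non-shill-proof equilibrium $E_1$ with
\[
 R_0\ge(1-\eta)\OPT,\qquad R_1\le\gamma\,\OPT .
\]
If shills are forced to play as in $E_0$, then $E_0$ is its only undominated equilibrium.
\item[(b)] If the distribution is regular and an auction has a standard equilibrium $E_0$, then each of its undominated equilibria $E_1$ satisfies
\[
 \gamma\,\OPT-\frac{N}{(1-p)^{N-1}}\,(\OPT-R_0)\ \le\ R_1\ \le\ \OPT .
\]
\end{enumerate}
\end{proposition}

For fixed $p$, the fraction $\gamma$ is of order $1/N$. The threat of shilling can thus remove almost all the revenue of an efficient, nearly optimal, weakly shill-proof auction.

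\section{The auctions}\label{sec:auctions}
Each position is real with probability $p$, independently, and is otherwise a shill. Real values are i.i.d.\ with mass function $f$ on a finite support $0=v^1<\dots<v^m$. The virtual values are
\[
 \varphi(v^k)=v^k-(v^{k+1}-v^k)\frac{\Pr[v>v^k]}{f(v^k)},\qquad \varphi(v^m)=v^m.
\]
The distribution is regular if $\varphi$ is nondecreasing, and strictly regular if it is increasing. For a regular distribution, $\OPT$ is the expectation of the largest positive virtual value among real bidders, taken to be zero if there is none \cite{Myerson,Elkind}.

An auction is a finite game tree with observed actions. Each leaf specifies either no sale, or a winner and a positive price. Losers pay nothing. A real bidder knows her own value and has quasilinear utility. Shills know the real set and maximize the expected payment from real bidders. Equilibria are pure perfect Bayesian equilibria. As in \cite{Marsh}, shills infer values only from the actions of real bidders, and their plan must withstand joint deviations at every history. An equilibrium is \emph{weakly shill-proof} if every shill always uses the complete strategy of a real bidder with value zero. Admissibility consists of five conditions, of which the last three concern play with all positions real.
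\begin{itemize}
\item \emph{Strictness.} At each node, each real type strictly prefers its prescribed action.
\item \emph{Tie breaking.} A shill takes the action of value zero whenever that action is optimal.
\item \emph{Individual rationality.} No winner pays more than her value.
\item \emph{Monotonicity.} If one value rises and the winner is unchanged, her price does not fall.
\item \emph{Pruning.} Every leaf is reached by some value profile. Every node has at least two actions, and for some values of the others its mover's value affects the outcome.
\end{itemize}

We use two auctions with three positions, a \emph{gain auction} and a \emph{loss auction}. In both, $\eps>0$ is sufficiently small, and limits are taken as $\eps\to0$. Put $\bar q=p^2/(1-p+p^2)$. Since $(1-p)^2>0$, we have $2-p<1/p<1/\bar q$.

For the gain auction, fix $u\in(2-p,1/p)$ and put $\lambda=4\eps^3$. For the loss auction, fix $u\in(1/p,1/\bar q)$ and put $\lambda=4u\eps$ and $K=\eps^{-2}$. The distributions are as follows, where $*$ is the remaining mass.
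\[
\begin{array}{c|ccccc}
\multicolumn{6}{c}{\text{Gain auction}}\\
v&0&2\eps^2&1&u&2/p\\\hline
f(v)&\eps^2&*&\eps&\eps^2&\eps^5
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
\multicolumn{6}{c}{\text{Loss auction}}\\
v&0&1&u&K&2K\\\hline
f(v)&\eps^3&\eps^2&*&\eps-\eps^3&\eps^3
\end{array}
\]
In the gain auction the virtual values tend to $(-2,0,1,u,2/p)$. In the loss auction they are asymptotic to $(-\eps^{-3},-(u-1)\eps^{-2},-\eps^{-1},K,2K)$. Both distributions are strictly regular.

Positions $1,2,3$ move in order. Each passes, written $0$, or makes a bid with a specified price. The last position to bid wins and pays its price. There is no sale if nobody bids. Position~1 has one bid $L$, priced at $\lambda$ in the gain auction and $3u$ in the loss auction. Position~3 also has one bid. The table lists the actions available to the first two positions and the resulting prices.
\begin{center}
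\begin{tabular}{@{}ccc@{\qquad\qquad}ccc@{}}
\toprule
\multicolumn{3}{c}{Gain auction}&\multicolumn{3}{c}{Loss auction}\\
Actions&Price for 2&Price for 3&Actions&Price for 2&Price for 3\\
\midrule
$0,0$&--&$\lambda$&$0,0$&--&$\lambda$\\
$0,L$&$\eps^2+4\eps^3$&$\lambda$&$0,L$&$\lambda$&$\lambda$\\
$L,0$&--&$\lambda$&$0,H$&$1$&$3u$\\
$L,L$&$3\eps^2$&$\lambda$&$L,0$&--&$3u$\\
$L,H$&$1$&$3\eps^2$&$L,L$&$3u$&$3u$\\
\bottomrule
\end{tabular}
\end{center}
Each auction has one node with two bids, which we call the \emph{menu node}. It follows root action $L$ in the gain auction and root action $0$ in the loss auction.

\section{Two equilibria}
Away from the menu node, a real bidder bids exactly when her value exceeds her price. Shills in positions~2 and~3 always pass. In $E_0$ the first shill passes too. In $E_1$ it uses Marsh's signal, bidding $L$ exactly when both later positions are real. At the menu node, the five values act as follows.
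\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
&$E_0$&$E_1$\\
\midrule
Gain auction&$(0,0,L,L,H)$&$(0,0,L,H,H)$\\
Loss auction&$(0,L,H,H,H)$&$(0,L,L,H,H)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Beliefs.}
Bayes' rule determines all beliefs of real bidders. At the menu node in $E_e$, a real position~2 assigns some probability $q_e$ to position~3 being real. In both auctions $q_0=p$. In the gain and loss auctions, respectively,
\[
 q_1=\frac{p(1-\eps^2)+1-p}{(1-\eps^2)+1-p}\longrightarrow\frac1{2-p},
 \qquad
 q_1=\frac{p^2(1-\eps)}{p(1-\eps)+(1-p)^2}\longrightarrow\bar q .
\]

\section{Verification}
\subsection{Real bidders}
Every bid wins with positive probability. Away from the menu node no price lies in the support, so those decisions are strict. At the menu node, values below the price of $L$ strictly prefer to pass. The remaining values are at least $1$ and strictly prefer $L$ to passing. A real position~3 bids with probability $1-O(\eps)$ after $L$ and $O(\eps)$ after $H$. Thus, uniformly in $v\ge1$, the utilities at belief $q$ satisfy
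\[
 \frac{U_L}{v}=1-q+O(\eps),\qquad \frac{U_H}{v}=1-\frac1v+O(\eps).
\]
The choice follows the limiting sign of $q-1/v$. In the gain auction the limiting threshold $1/q$ falls from $1/p$ to $2-p$. In the loss auction it rises from $1/p$ to $1/\bar q$. In each case $u$ lies strictly between the two thresholds, $1$ lies below both, and the higher values lie above both. This gives the prescribed actions, strictly.

\subsection{Shills}
A shill that bids cancels any real bid made earlier. A shill in position~3 therefore does best to pass. A shill in position~2 can change position~3's price only by choosing $H$. This lowers a real position~3's expected payment from $4\eps^3+O(\eps^4)$ to $3\eps^3+O(\eps^4)$ in the gain auction, and from $4u\eps+O(\eps^2)$ to $3u\eps$ in the loss auction. Passing is again optimal at every history.

Now fix the first shill's action. Suppose that a real position~2 takes action $k$ with probability $m_k$ and price $t_k$, where $t_0=0$. Let $y_k$ be position~3's resulting price and $\alpha_k=\Pr[v>y_k]$. Revenue is $\alpha_0y_0$ if only position~3 is real, $\sum_km_kt_k$ if only position~2 is real, and
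\[
 \sum_km_k\bigl[\alpha_ky_k+(1-\alpha_k)t_k\bigr]
\]
if both are real. At the menu node of the gain auction, $(m_L,m_H)$ is $(\eps+\eps^2,\eps^5)$ in $E_0$ and $(\eps,\eps^2+\eps^5)$ in $E_1$. In the loss auction it is $(\eps^2,1-\eps^2-\eps^3)$ in $E_0$ and $(1-\eps-\eps^3,\eps)$ in $E_1$. With $C=4\eps^3(1-\eps^2)$, substitution gives the following revenues.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Gain auction&Root $0$&Root $L$, $E_0$&Root $L$, $E_1$\\
\midrule
Only $3$ real&$C$&$C$&$C$\\
Only $2$ real&$\eps^2+4\eps^3+O(\eps^4)$&$O(\eps^3)$&$\eps^2+3\eps^3+O(\eps^4)$\\
Both real&$C+\eps^4+O(\eps^5)$&$C+O(\eps^5)$&$\eps^2+O(\eps^3)$\\
\midrule
Loss auction&Root $L$&Root $0$, $E_0$&Root $0$, $E_1$\\
\midrule
Only $3$ real&$3u\eps$&$4u\eps+O(\eps^2)$&$4u\eps+O(\eps^2)$\\
Only $2$ real&$3u\eps$&$1+O(\eps)$&$(4u+1)\eps+O(\eps^2)$\\
Both real&$6u\eps+O(\eps^2)$&$1+O(\eps)$&$(4u+1)\eps+O(\eps^2)$\\
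\bottomrule
\end{tabular}
\end{center}
Revenue is zero when nobody is real, and $u>1$ gives $4u+1<6u$. In both auctions, passing is therefore optimal except in $E_1$ with both later positions real. There $L$ is strictly better. Shills share their payoff and information, so this backward induction covers joint deviations.

\subsection{Shill-proofness and KKR's conditions}
Value zero always passes. Hence $E_0$ is weakly shill-proof, $E_1$ is not, and both satisfy tie breaking. No real bidder bids a price above her value, which gives individual rationality. Raising one value can only move play down the price table, and each price column is nondecreasing from top to bottom. Position~1 has a single price. This gives monotonicity. Finally, every action at every node is taken by some value in each equilibrium. When later values are zero, the mover wins if she bids and loses if she passes. This gives pruning, so all four equilibria are admissible.

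\section{Revenue}
\subsection{Three positions}
In the gain auction, a real position~1 bids with probability $1-\eps^2$ and pays at most $4\eps^3$. The table then shows that revenue in $E_0$ is $O(\eps^3)$ unless the real set is $\{2\}$. In $E_1$ it is $\eps^2+O(\eps^3)$ whenever position~2 is real, and $O(\eps^3)$ otherwise. Hence
\[
 R_0=p(1-p)^2\eps^2+O(\eps^3),\qquad R_1=p\eps^2+O(\eps^3),\qquad \frac{R_1}{R_0}\longrightarrow\frac1{(1-p)^2}.
\]
In the loss auction, a real position~1 bids with probability $\eps$ and no price exceeds $3u$. The table gives $R_0=p+O(\eps)$ and $R_1=O(\eps)$, so $R_1/R_0\to0$.

\subsection{A fourth position}
Add to the loss auction a position~4 that moves before the others. It may pass, bid $L$ at price $\eps^2$, or choose $H$ and buy immediately at price $T$. After a pass or $L$, the other three positions play the loss auction according to $E_e$. The bid $L$ wins if none of them bids. This has probability
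\[
 w_0=(1-p\eps)(1-p+p\eps^3)^2\ \text{ in }E_0,\qquad w_1=w_0-(1-p)p^2\eps^6\ \text{ in }E_1 .
\]
Both tend to $(1-p)^2$. Set $w=(w_0+w_1)/2$ and $T=K-w(K-\eps^2)$, which is of order $\eps^{-2}$.

A real position~4 compares $0$, $w_e(v-\eps^2)$, and $v-T$. Value $0$ passes, and values $1$ and $u$ choose $L$. Value $K$ gets $w(K-\eps^2)$ from $H$, so it chooses $L$ in $E_0$ and $H$ in $E_1$. Value $2K$ chooses $H$, since $1+w-2w_e$ has a positive limit. All these choices are strict. A shill in position~4 passes, because $L$ earns the same and $H$ earns nothing.

Position~4's action reveals nothing about the other positions, so the later real decisions are unaffected. A real bid $L$ by position~4 adds between $0$ and $\eps^2$ to a later shill's revenue from passing, and nothing to its revenue from bidding. The only prescribed shill bid has advantage $(2u-1)\eps+O(\eps^2)$, so all shill decisions remain optimal. The two continuations have the same prices and strategies, and position~4's price rises with its value. Both equilibria therefore remain admissible, and only $E_0$ is weakly shill-proof. Now
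\[
 R_0\le3u+\eps^3T=O(1),\qquad R_1\ge p\eps T\longrightarrow\infty .
\]

\subsection{The upper bound for three positions}
Take any auction with three positions as in Proposition~\ref{prop:once}, and call the root mover position~1. The order of the other two may depend on the root action. Regularity is not needed.

\paragraph{The last bidder wins.}
In either equilibrium, call the action of value zero at a node the \emph{pass}, and call the other actions \emph{bids}. Suppose that a position passed, or did not move, on the way to a leaf. By pruning, some value profile reaches that leaf. It still does so if this position's value is replaced by zero. Individual rationality and positive prices imply that the position does not win there. After a bid, on the other hand, the mover wins at some leaf, since otherwise value zero would be indifferent. The pass is thus determined by the tree and is the same in both equilibria.

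We claim that a bid wins exactly when all later movers pass. By backward induction, a leaf that follows a later bid is won by the last bidder. The only leaf at which the given bid can win is therefore the one reached by passes, and it must win there. In particular, each bid has a single price.

By pruning, a real mover reaches each of her nodes with positive probability. She assigns positive probability to all later movers being real with value zero, so each bid may win. She therefore passes exactly when her value is below the cheapest price at the node. Equality is excluded by strictness. This rule does not depend on the equilibrium.

\paragraph{Position~1 pays the same amount.}
A real third mover faces no uncertainty and acts identically in $E_0$ and $E_1$. A shill moving third passes, by tie breaking. A shill moving second consequently has the same payoffs in both equilibria. Passing is optimal for it in $E_0$, so it also passes in $E_1$.

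It follows that each root bid wins with the same probability in both equilibria. By strictness, a real position~1 uses the same strategy in both. Its contribution $D$ to expected revenue is the same, and $D>0$ by pruning.

\paragraph{A later bidder pays most when she is alone.}
For $j\in\{2,3\}$ and a node $h$ of $j$, let $\mu_e(h)$ be the expected price bid by a real $j$ at $h$ in $E_e$, counting a pass as zero. Let $\rho_j^e=\max_h\mu_e(h)$, or zero if $j$ has no node. The node that $j$ reaches is independent of her value. She therefore contributes at most $p\rho_j^e$ to $R_e$.

When the real set is $\{j\}$, the shills can steer play to any node of $j$ and pass afterwards. Equilibrium revenue for this real set is therefore exactly $\rho_j^e$. Hence
\begin{equation}\label{eq:sandwich}
 R_1\le D+p(\rho_2^1+\rho_3^1),\qquad R_0\ge D+p(1-p)^2(\rho_2^0+\rho_3^0).
\end{equation}

\paragraph{A lone bidder pays no more in $E_1$.}
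We show that $\rho_j^1\le\rho_j^0$. Assume $\rho_j^1>0$, and let $h$ be the node that $j$ reaches in $E_1$ when the real set is $\{j\}$. It suffices to prove $\mu_1(h)\le\mu_0(h)$. If $j$ moves third at $h$, these are equal.

Otherwise $h$ directly follows a root action, which a real position~1 takes with some probability $\pi>0$. Let $\chi=1$ if the first shill takes this action in $E_1$ when the real set is $\{2,3\}$, and let $\chi=0$ if not. At $h$, bidder $j$ believes that the remaining position is real with probability $p$ in $E_0$. Her probability $q$ in $E_1$ satisfies
\[
 \frac q{1-q}=\frac p{1-p}\cdot\frac{p\pi+(1-p)\chi}{p\pi+(1-p)},
\]
so $q\le p$.

At belief $x$, a bid with price $t$ gives utility $(1-x\alpha)(v-t)$. Here $\alpha$ is the probability that the remaining position, if real, bids afterwards. Suppose that value $v$ chooses $(t,\alpha)$ in $E_0$ and $(t',\alpha')$ in $E_1$, with $t<t'<v$. Optimality in $E_1$ gives
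\[
 \frac{1-q\alpha'}{1-q\alpha}\ge\frac{v-t}{v-t'}>1 .
\]
Thus $\alpha'<\alpha$, which makes the left side increasing in $q$. The inequality then also holds at $p$, contradicting strictness in $E_0$. No value bids a higher price in $E_1$, and the same values pass. Hence $\mu_1(h)\le\mu_0(h)$.

Together with \eqref{eq:sandwich} and $D>0$, this gives $R_1<R_0/(1-p)^2$. Proposition~\ref{prop:once} follows.

\section{Efficient and optimal auctions}
We now prove Proposition~\ref{prop:opt}. In this construction, the decisive belief is held by a shill and concerns a real bidder's value.

\subsection{The auction}
Fix $0<\delta<\min\{\eta,(1-p)^N\}$, and then let $\eps$ be small. The values are $0$, $1$, $M=\eps^{-1}$, and $K=\eps^{-2}$, with
\[
 \Pr[v\ge1]=1-\eps,\qquad \Pr[v\ge M]=\eps-2\eps^2,\qquad \Pr[v=K]=\eps^3 .
\]
Then $\varphi(0)<0$, $\varphi(1)=\eps/f(1)$, $\varphi(M)=M-O(1)$, and $\varphi(K)=K$. The distribution is strictly regular, the optimal allocation is efficient, and $\OPT\to Np$. Put $\omega_i=(1-p)^{i-1}$ and define the prices
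\[
 a=1-\delta,\qquad t_i=(1-\delta)(1-\omega_i)M,\qquad b=(1-\delta)M,\qquad c=2M .
\]
For $i\ge2$ they satisfy $a<1<t_i<b<M<c<K$.
\begin{itemize}
\item Positions $2,\dots,N$ are asked in turn whether to \emph{open}, until one does. If none does, the item is offered at price $a$ to positions $1,\dots,N$ in turn, and the auction ends.
\item An opener $i$ becomes the leader at standing price $t_i$. Position~1 may then \emph{take over} as leader at standing price $b$.
\item The positions in $\{i,\dots,N\}$ other than the leader are asked in turn whether to \emph{raise}, until one does. If none does, the leader wins at the standing price. After a raise, the leader may \emph{match} and win at price $c$. Otherwise the raiser wins at price $c$.
\end{itemize}
A \emph{challenge} is a takeover or a raise.

\subsection{Two equilibria}
In both equilibria, a real bidder accepts price $a$ if $v\ge1$, takes over if $v\ge M$, and raises or matches if $v=K$.

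In $E_0$, a real bidder opens if $v\ge M$, and shills always decline.

In $E_1$, a real bidder opens exactly when $v=K$. After a real position $i$ opens, the last shill in the list $1,i+1,\dots,N$ challenges if its turn comes while $i$ is still the leader. Shills decline everywhere else.

Beliefs follow Bayes' rule where it applies. In $E_1$, a real opener who fails to raise is believed to have value $M$. She never moves again, and beliefs about the other positions are updated from their own actions.

\subsection{Verification}
\paragraph{Real bidders.}
At every decision other than opening, declining ends the bidder's participation. The prescribed rule accepts exactly the prices below her value, and it weakly dominates every alternative. In $E_0$ these choices are also strict, because each acceptance wins at the accepted price with positive probability.

Consider position $i$'s opening decision. Let $x$ be the probability that her opening goes unchallenged. Let $z$ be the probability that she is offered price $a$ if she waits. In both equilibria $x>0$. Also $z\to\omega_i$, since others open with vanishing probability and real values are positive with probability tending to one.

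Values $0$ and $1$ strictly prefer to wait, as $t_i>1$. Value $K$ gets at least $(1-\eps^3)(K-c)$ from opening and at most $zK$ from waiting, so it strictly prefers to open. For value $M$, the utilities divided by $M$ are
\[
 x\bigl[\omega_i+\delta(1-\omega_i)\bigr]\ \text{ from opening},\qquad \omega_i+o(1)\ \text{ from waiting}.
\]
In $E_0$ we have $x\to1$, so opening is strictly better. In $E_1$ a challenge is certain when position~1 is a shill, so $x\le p$. The choice of $\delta$ gives
\begin{equation}\label{eq:wait}
 p(\omega_i+\delta)<\omega_i ,
\end{equation}
so waiting is strictly better. The opening decisions are strict and all later decisions are dominant. Real plans are therefore undominated in both equilibria.

Suppose that shills are forced to decline. Dominance fixes every decision other than opening, and values $0$ and $1$ still do not open. Then $x\to1$ and $z\to\omega_i$ however the higher values behave. The comparisons above leave $E_0$ as the only undominated equilibrium.

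\paragraph{Shills.}
Accepting price $a$ earns nothing. Next consider a shill's decision after an opening. There are three cases.

If the leader is a shill, the only available revenue is $c$, from a real bidder who has raised or will raise when asked. Declining throughout collects it whenever there is such a bidder.

If the leader is a real opener in $E_1$, she is known to have value $K$. The prescribed play leads to a challenge, after which she pays $c$. This is the highest price in the auction. The last shill strictly prefers to challenge, since otherwise she pays $t_i$ with positive probability.

Any other real leader has value $K$ with conditional probability $O(\eps^2)$. A challenge then earns revenue only if some remaining real bidder has value $K$, so it yields $O(c\eps^2)=O(\eps)$. Declining throughout yields at least the standing price, which is larger.

It remains to check a shill's opening decision in position $i$. If none of $1,i+1,\dots,N$ is real, opening earns nothing. Otherwise waiting earns at least $a\Pr[v\ge1]=(1-\delta)(1-\eps)$ in either equilibrium. Opening, followed by any shill actions, earns at most
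\[
 b\Pr[v\ge M]+Nc\Pr[v=K]=(1-\delta)(1-2\eps)+2N\eps^2 ,
\]
which is smaller. Backward induction again covers joint deviations. Thus $E_0$ is a weakly shill-proof equilibrium, and $E_1$ is an equilibrium in which shills bid with positive probability.

\paragraph{$E_0$ is standard.}
Every decision uses a threshold, so the strategies are interval strategies. The winner is the lowest numbered position among those with the highest value, provided that value is positive. This allocation is efficient and optimal, and no winner pays more than her value.

A winning position~1 pays $a$, $b$, or $c$ according as the highest other value is at most $1$, equal to $M$, or equal to $K$. A winning position $i\ge2$ pays $a$ if her value is $1$. With a higher value she pays $t_i$ if all lower numbered positions have values at most $1$ and no higher numbered position has value $K$. Otherwise she pays $c$. These prices are monotone. At every node, each action is taken by a value consistent with the history. Accepting can win, while the lowest consistent value declines and loses. This gives pruning.

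\paragraph{Revenue.}
In both equilibria, the probability of a sale at price $a$ tends to $1-(1-p)^N$. In $E_0$, position $i\ge2$ wins at price $t_i$ with probability $p\eps(1+o(1))$. Prices $b$ and $c$ are paid with probability $O(\eps^2)$. Since $\sum_{i=1}^Np\,\omega_i=1-(1-p)^N$,
\[
 R_0\longrightarrow(1-\delta)\Bigl[1-(1-p)^N+\sum_{i=1}^Np(1-\omega_i)\Bigr]=(1-\delta)Np .
\]
In $E_1$ an opening has probability $O(\eps^3)$, so $R_1\to(1-\delta)\gamma Np$. As $\OPT\to Np$ and $0<\delta<\eta$, this proves part~(a).

\paragraph{Exact optimality.}
The discount in the prices serves to make incentives strict. To remove it, keep the probabilities and instead take $K=(1+\delta)M$ and $(a,b,c)=(1,M,K)$. Define $t_i$ by $x(M-t_i)=z(M-1)$, using the probabilities from $E_0$. Then $t_i/M\to1-\omega_i$. Value $M$ is willing to open, value $K$ prefers to open because $x>z$, and the shill comparisons hold with $1$ in place of $1-\delta$. So $E_0$ is still an efficient, weakly shill-proof equilibrium. Every positive value is indifferent to imitating the next lower one. Revenue therefore equals expected virtual surplus, and $R_0=\OPT$.

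This auction has a second equilibrium in which nobody opens. A real opener is believed to have value $K$ and is challenged as in $E_1$. Opening gives values $M$ and $K$ at most $p(K-t_i)$, which is less than $z(M-1)$ by \eqref{eq:wait}. Revenue is $1-(1-p+p\eps)^N$, so its ratio to $\OPT$ again tends to $\gamma$. In this variant, shills bid only off the equilibrium path.

\subsection{The lower bound}
We prove part~(b). Let $r>0$ be the optimal reserve used by $E_0$, and put $s=\Pr[v\ge r]$. Let $V_i(h)$ be the set of values whose $E_0$ strategy is consistent with position $i$'s actions in history $h$. By pruning these sets are nonempty, and every value profile in their product reaches $h$. Consequently, a position that follows the $E_0$ strategy of value $v$ never pays more than $v$, whatever the others do. It never wins if $v<r$.

\paragraph{The virtual value bound.}
In any equilibrium, let $X_i(v)$ and $U_i(v)$ be a real bidder's interim winning probability and utility. She can imitate the next lower value, so
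\[
 U_i(v^{k+1})\ge U_i(v^k)+(v^{k+1}-v^k)X_i(v^k).
\]
Also $U_i(0)\ge0$, because she can follow the $E_0$ strategy of value zero. Summing, as in \cite{Myerson,Elkind}, bounds her expected payment by $\mathbb E[\varphi(v)X_i(v)]$. Hence $R_1\le\OPT$. In $E_0$ the summation can start at $r$, which improves the bound by $sU_i(r)$. Thus $\OPT-R_0\ge ps\,U_i(r)$ for every $i$.

\paragraph{Prices are close to the reserve or above it.}
Let $a_i$ be the price that $i$ pays in $E_0$ when she has value $r$ and all others have value zero. Start from any profile at which she wins. Lower the other values to zero one at a time, and then lower hers to $r$. She keeps winning, so monotonicity and pruning show that she pays at least $a_i$ at every leaf where she wins.

By strictness, value $r$ has positive utility at a node where it separates from value zero. Hence $a_i<r$. All other positions are shills with probability $(1-p)^{N-1}$, so $U_i(r)\ge(1-p)^{N-1}(r-a_i)$ in $E_0$. With $\underline a=\min_ia_i$, we obtain
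\begin{equation}\label{eq:rent}
 ps\,(r-\underline a)\le\frac{\OPT-R_0}{(1-p)^{N-1}} .
\end{equation}

\paragraph{Shills can secure a sale.}
In $E_0$, a value below $r$ never separates from value zero. Both plans give it utility zero, so separation would violate strictness. The only leaf without a sale is therefore the leaf $\ell_0$ reached by the zero profile.

Let real bidders play $E_1$, and let all shills deviate to the $E_0$ strategy of value zero. No shill wins. Suppose that a real bidder $i$ has value $v\ge r$ and that play nevertheless reaches $\ell_0$. Let $h$ be the node on this path at which her value $r$ would leave it in $E_0$. After the action she takes at $h$, the set $V_i$ contains $0$ but not $r$. It is an interval, so it lies below $r$, and she can no longer win. Following the $E_0$ strategy of value $r$ from $h$ would give her at least zero against all play. It would give her $v-a_i>0$ if the others acted as value zero. Her plan is weakly dominated, a contradiction.

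The deviation thus sells to a real bidder, at price at least $\underline a$, whenever some real value is at least $r$. Equilibrium play earns at least as much for each real set, so
\[
 R_1\ge\underline a\bigl(1-(1-ps)^N\bigr)\ge r\bigl(1-(1-ps)^N\bigr)-Nps\,(r-\underline a).
\]
Finally, $\OPT\le Np\,\mathbb E[\max\{\varphi(v),0\}]=Nprs$, and therefore
\[
 r\bigl(1-(1-ps)^N\bigr)=prs\sum_{k=0}^{N-1}(1-ps)^k\ge prs\sum_{k=0}^{N-1}(1-p)^k\ge\gamma\,\OPT .
\]
Combining these inequalities with \eqref{eq:rent} completes the proof of Proposition~\ref{prop:opt}.

\section{Interpretation}
The signal about future membership in Proposition~\ref{prop:once} is due to Marsh \cite{Marsh}, who also points to coexistence in Lamy's model with costly shill entry \cite{Lamy}. The upper bound identifies the limit of that signal. With three positions, it cannot raise the payment of a bidder who is alone. It can at most make her pay that amount whenever she is present. A fourth position removes the limit, because an earlier bidder can then pay to avoid being displaced by the signal. The extremal examples use distributions tailored to the bounds, and some of their strict margins vanish with $\eps$. In the gain auction a later bid can displace an earlier one at a lower price, which KKR's conditions allow. Our proof of the upper bound uses both strictness and tie breaking.

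The mechanism in Proposition~\ref{prop:opt} is a form of the ratchet effect \cite{FGT}. If only the highest value opens, shills exploit an opening, and then only the highest value wants to open. Bose and Daripa use the threat of shilling to explain late bidding \cite{BD}, and Ambrus, Burns, and Ishii obtain low revenue equilibria from implicit collusion among bidders \cite{ABI}. In part~(a), the low revenue equilibrium disappears once shills are forced to decline. That equilibrium is undominated but not admissible, since some leaves are unreached and some dominant actions are not strict. Posted prices also arise in work of Shinozaki \cite{Shinozaki} and Zeng \cite{Zeng}, as the rules that meet stronger requirements against shilling. Here their revenue is, in the limit, the worst case guarantee of a nearly optimal auction with a standard equilibrium.

\end{document}
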